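# The truncated-CG eigensolver with a fixed shift can miss the leftmost eigenpair with high probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated-CG trust-region method of Absil, Baker and Gallivan is studied for a symmetric/positive-definite pencil $(A,B)$, with a fixed shift below the simple leftmost eigenvalue. With exact inner solves this is inverse iteration, which succeeds from almost every initial point. It is shown that truncation can destroy this property, in exact arithmetic and even though the relative inner tolerance tends to zero. For $B=I$, every initial point not orthogonal to the leftmost eigenvector succeeds. Yet for $B=\mathrm{diag}(1,1,1,1+\varepsilon)$ and a suitable $A$, an open set of initial points converges to an interior eigenvector. For diagonal pencils with $\mathrm{cond}(B)\le2+\varepsilon$, the failure probability can be exponentially close to one in the dimension, and the constant 2 is sharp for commuting pencils. With a constant inner tolerance of at most $1/100$, failure with probability above $1-\varepsilon$ occurs on an open set of pencils. With a vanishing tolerance and an inactive trust region, almost every pencil is safe.

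**Key words:** generalized eigenvalue problem, truncated conjugate gradient, trust-region, trace minimization, inexact inverse iteration, saddle point, basin of attraction

## 1 Introduction

Consider the eigenvalue problem
$$Ax=\lambda Bx$$
for real symmetric $n\times n$ matrices, $B$ being positive definite. Denote the eigenvalues by $\lambda_1<\lambda_2\le\dots\le\lambda_n$ and $B$-orthonormal eigenvectors by $v_1,\dots,v_n$. Throughout, $\lambda_1$ is simple and arithmetic is exact. The vector $v_1$ minimizes the Rayleigh quotient $f(y)=y^TAy/y^TBy$. The *interior* eigenvectors, those with $\lambda_1<\lambda_i<\lambda_n$, are strict saddle points.

For a shift $\sigma<\lambda_1$, the inverse iteration
$$(A-\sigma B)x_{k+1}\propto Bx_k$$
converges to $\pm v_1$ whenever $v_1^TBx_0\ne0$. The trust-region method of [ABG06], with its model Hessian built from $A-\sigma B$, is a matrix-free version of this iteration. It runs conjugate gradients (CG) until the residual has been reduced by the factor $\min(\|r_0\|^\theta,\kappa)$. Its iterates approach an eigenspace, and only $\pm v_1$ is stable [ABG06, Th. 3.1]. The authors point out that this holds for every $\sigma$, and they see no reason to treat $B=I$ separately.

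Instability, however, only means that some nearby points escape. Does the fixed-shift method, like inverse iteration, find $v_1$ from almost every initial point? One would expect so: it decreases $f$ at each step, and for $\theta>0$ its inner solves are asymptotically exact.

We show that the answer is no, and that the case $B=I$ is special. We prove three convergence results (Theorem 3.1), each with a counterexample that marks its limit (Theorem 4.1).

1. If $B=I$, the method succeeds exactly when $v_1^Tx_0\neq0$. But for every $\theta>0$ it can fail on an open set when $B$ is an arbitrarily small rank-one perturbation of the $4\times4$ identity.
2. If $A$ and $B$ commute and $\mathrm{cond}(B)\le2$, it succeeds unless an iterate is exactly $B$-orthogonal to $v_1$. This is a null event when the initial radius is large. But for every $\theta>0$ there are diagonal pencils with $\mathrm{cond}(B)\le 2+\varepsilon$ on which a random start fails with probability at least $1-Ce^{-cn}$.
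3. If $\theta>0$, the positive conclusion of item 2 holds for almost every pencil. But if $\theta=0$ and $\kappa\le1/100$, a random start fails with probability above $1-\varepsilon$ on an open set of pencils.

The closest earlier results point the other way. Smooth first-order methods avoid strict saddles almost surely [LPP+19]. This has recently been extended to a modified line search [MB25], and a randomized truncated-CG method escapes saddles with high probability [DJSB26]. For preconditioned eigensolvers, the theory of [KN03] guarantees convergence to $v_1$ when $f(x_0)<\lambda_2$, and convergence from a generic start is listed as open in [EPN26]. We know of no earlier example in which a monotone eigensolver with inner CG iterations converges to an interior eigenvector with positive probability. Our results concern fixed shifts, not the Newton model $\sigma=f(x_k)$ used in the experiments of [ABG06].

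Section 2 recalls the algorithm. Section 3 contains the convergence results and Section 4 the counterexamples. Related methods are discussed in Section 5, and open questions in Section 6.

## 2 The Algorithm

Let $y$ be the current iterate, with $y^TBy=1$. Let $P_y$ be the orthogonal projector onto $T_y=(By)^\perp$. The fixed-shift model [ABG06, (8)–(9)] is
$$m_y(s)=f(y)+2s^TP_yAy+s^T(A-\sigma B)s,\qquad s\in T_y .$$
Replacing $A$ by $A-\sigma B$ changes $f$ and $m_y$ only by a constant. **In all proofs we therefore take $\sigma=0$ and $A$ positive definite**, with extreme eigenvalues $a_{\min}$ and $a_{\max}$. Then $m_y(s)=(y+s)^TA(y+s)$. Write $G_y$ for the restriction of $P_yA$ to $T_y$.

**Algorithm 1** ([ABG06, Alg. 1–2] with a fixed shift)

*Parameters:* $\theta\ge0$, $\kappa\in(0,1)$, $0<\Delta_0<\bar\Delta$, $\rho'\in(0,\frac14)$.

For $k=0,1,\dots$, with $y=x_k$:

- Apply CG to $G_ys=-r_0$, where $r_0=P_yAy$, starting from $s_0=0$. Return the first iterate $s_j$ whose residual $r_j=r_0+G_ys_j$ satisfies
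$$\|r_j\|\le\|r_0\|\min(\|r_0\|^\theta,\kappa).\tag{1}$$
If the CG path reaches the boundary $\|s\|=\Delta_k$ earlier, return that boundary point.
- Compute $\rho=(f(y)-f(y+s))/(m_y(0)-m_y(s))$. Divide the radius by 4 if $\rho<\frac14$. Double it, up to $\bar\Delta$, if $\rho>\frac34$ and $\|s\|=\Delta_k$.
- Set $x_{k+1}=(y+s)/\|y+s\|_B$ if $\rho>\rho'$, and $x_{k+1}=y$ otherwise.

Eigenvectors are treated as fixed points. The rule proposed in [ABG06] has $\theta>0$, while $\theta=0$ gives a constant relative tolerance as in [Ste83]. We omit the common factor 2 of gradient and Hessian; keeping it amounts to rescaling $A$.

We use the standard description of CG. For $1\le j\le n-1$,
$$r_j=\pi_j(G_y)r_0,\qquad s_j=-q_j(G_y)r_0,\qquad \pi_j(t)=1-tq_j(t)=\prod_{l=1}^j(1-t/\vartheta_l),\tag{2}$$
with Ritz values $\vartheta_l\in[a_{\min},a_{\max}]$. Moreover $s_j^TAs_j=-r_0^Ts_j=f(y)-m_y(s_j)$, whence
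$$\|s_j\|\le\|r_0\|/a_{\min},\qquad \|s_j\|^2<\lambda_n/a_{\min}.\tag{3}$$

The first lemma is essentially known [ST00, ABGS05, ABG06].

**Lemma 2.1** *Let $\sigma<\lambda_1$. Every step is accepted, $\Delta_k\geq\Delta_0$, and the steps tend to zero. The iterates approach the eigenspace of a single eigenvalue. The boundary is reached only finitely often, and never if*
$$\Delta_0^2\ge(\lambda_n-\sigma)/\lambda_{\min}(A-\sigma B).\tag{4}$$

*Proof.* Since $f(y+s)=m_y(s)/(1+s^TBs)\le m_y(s)$, we have $\rho\ge1$. The first CG step, truncated if necessary, lowers $m_y$ by at least $\|r_0\|\min(\Delta_0,\|r_0\|/a_{\max})$, and later steps lower it further. Hence $r_0\to0$, and every limit point is an eigenvector with eigenvalue $\lim f(x_k)$. The rest follows from (3). $\square$

**Lemma 2.2** *Let $\sigma<\lambda_1$. The initial points from which an iterate with $v_1^TBx_k=0$ is reached without any boundary step form a null set.*

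*Proof.* Take $k$ minimal, and fix the numbers $j_0,\dots,j_{k-1}\geq1$ of inner steps. There are countably many such choices. The map $y\mapsto y+s_j$ extends to unnormalized $y$ as a rational map, homogeneous of degree one. Let $\Psi$ be the composition of the $k$ maps, and let $\mathcal D$ be the set on which its evaluation involves no division by zero.

The complement of $\mathcal D$ is algebraic. So if this choice occurs at all, $\mathcal D$ is dense and contains a point $y$ with $f(y)<\lambda_2$. No CG step increases $f$ above its initial value, so $f(\Psi(y))<\lambda_2$, which forces $v_1^TB\Psi(y)\ne0$. Thus $v_1^TB\Psi$ is a nonzero rational function, and its zero set is a null cone. $\square$

## 3 Convergence analysis

Call a pencil *cyclic* if its eigenvalues are simple and, for all $i\ne l$, the Krylov space of $G_{v_i}$ generated by $P_{v_i}Bv_l$ is all of $T_{v_i}$.

**Theorem 3.1** *Let $\{x_k\}$ be generated by Algorithm 1 with $\sigma<\lambda_1<\lambda_2$.*

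*(i) If $B=I$, then $x_k\to\pm v_1$ if and only if $v_1^Tx_0\ne0$.*

*(ii) Suppose that $v_1$ is an eigenvector of $B$, as is the case when $AB=BA$, and that $\mathrm{cond}(B)\le2$. Then $x_k\to\pm v_1$ unless $v_1^TBx_k=0$ for some $k$.*

*(iii) The conclusion of (ii) also holds if $\theta>0$ and the pencil is cyclic. Among the pencils with $\lambda_1>\sigma$, the cyclic ones form an open set of full measure.*

*In cases (ii) and (iii), if (4) holds, then $x_k\to\pm v_1$ for almost every $x_0$.*

*Proof.* The last sentence follows from Lemmas 2.1 and 2.2.

(i) Each iterate is a polynomial in $A$ applied to $x_0$, so the condition is necessary. For sufficiency, by (ii) it is enough to show that $v_1^Ty>0$ implies $v_1^Ts\ge0$.

Here $r_0=(A-f(y)I)y$ and $G_yw=Aw-(y^TAw)y$. By (2), a nonzero residual is $r_l=\psi_l(A)y$, where $\psi_l$ has degree $l+1$ and a leading coefficient of sign $(-1)^l$. This residual is orthogonal to $y,r_0,\dots,r_{l-1}$, hence to $y,Ay,\dots,A^ly$. The $l+1$ zeros of $\psi_l$ are therefore Ritz values of $A$, so they are at least $\lambda_1$. Thus $\psi_l(\lambda_1)\le0$ and $v_1^Tr_l\le0$. The step $s$, truncated or not, is a nonnegative combination of the vectors $-r_l$, so $v_1^Ts\ge0$.

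(ii) Let $e=v_1/\|v_1\|$, so that $Be=b_1e$ and $Ae=a_1e$ with $a_1=\lambda_1b_1$. On the invariant subspace $e^\perp$ we have $A\succ\lambda_1B\succeq(a_1/2)I$. Hence $a_{\min}>a_1/2$, and there is $c\in(0,1)$ with $|1-a_1/\vartheta|\le1-c$ on $[a_{\min},a_{\max}]$. By (2),
$$q_j(a_1)=\frac{1-\pi_j(a_1)}{a_1}\ge \frac c{a_1}\qquad(j\ge1).\tag{5}$$

Suppose that $f(x_k)\to\lambda_i>\lambda_1$. Take $y=x_k$ with $k$ large, so that the step is some $s_j$. The definition of $P_y$ gives
$$e^TG_yw=a_1e^Tw+O(|e^Ty|\,\|w\|),\qquad e^Tr_0=b_1(\lambda_1-\mu)\,e^Ty,$$
where $\mu=y^TBAy/\|By\|^2\to\lambda_i$. The degree and coefficients of $q_j$ are bounded independently of $k$. Consequently
$$e^Ts_j=-q_j(a_1)\,e^Tr_0+O(|e^Ty|\,\|r_0\|)=\big(q_j(a_1)\,b_1(\lambda_i-\lambda_1)+o(1)\big)\,e^Ty .$$
Since $\|y+s_j\|_B\to1$, (5) yields $|e^Tx_{k+1}|\ge(1+c')|e^Tx_k|$ for some $c'>0$ and all large $k$. The iterates are bounded, so $e^Tx_k=0$ for these $k$.

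(iii) Suppose that $x_k\to v_i$ with $i\ge2$, and that $x_k\ne v_i$ for all $k$. Write $x_k\propto v_i+e_k$ with $e_k\in T_{v_i}$. The exact solution $s_*$ of the inner system satisfies $y+s_*\propto A^{-1}By$. In the coordinate $e$ this is the linear map $L=\lambda_iA^{-1}B$, whose eigenvalues $\lambda_i/\lambda_l$, $l\neq i$, are positive and distinct. By (1), for large $k$ the returned step differs from $s_*$ by $O(\|e_k\|^{1+\theta})$. Thus
$$e_{k+1}=(L+E_k)e_k,\qquad E_k\to0 .$$

We apply Poincaré's theorem for systems [MN90]: if the eigenvalues of $L$ have distinct moduli and no $e_k$ vanishes, then the lines spanned by the $e_k$ converge to an eigenline of $L$. Let this be the line of $v_l$. Since $r_0\propto P_y(A-\lambda_iB)e_k$, the line of $r_0$ converges to that of $P_{v_i}Bv_l$. By cyclicity and continuity, $\|r_j\|\ge c\|r_0\|$ for some $c>0$, all $j\le n-2$ and all large $k$.

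Because $\|r_0\|^\theta\to0$, CG eventually takes $n-1$ steps and is exact. From then on, the $v_1$-component of $e_k$ is multiplied by $\lambda_i/\lambda_1>1$ at each step. It must therefore be zero.

Cyclicity is an open condition. To see that it has full measure, write $A=V^{-T}\Lambda V^{-1}$ and $B=V^{-T}V^{-1}$ with $\Lambda$ diagonal. For each pair $i\ne l$, the Gram determinant of the $n-1$ Krylov vectors is rational in $(V,\Lambda)$. It is nonzero when $A=B$ is diagonal with distinct entries, $v_i\propto(1,0,\dots,0)$ and $v_l\propto(0,1,\dots,1)$. So the exceptional $(V,\Lambda)$ form a null set. Its image is null, because the parametrization is a smooth map between spaces of equal dimension $n^2+n$. $\square$

## 4 Convergence to interior eigenvectors

A *Gaussian start* is a standard normal vector scaled to unit $B$-norm, as in [ABG06, §5].

**Theorem 4.1** *Fix $\sigma\in\mathbb R$, the parameters of Algorithm 1, and $\varepsilon\in(0,1)$. All pencils below satisfy $\sigma<\lambda_1<\lambda_2$.*

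*(i) Let $\theta>0$ and $B=\mathrm{diag}(1,1,1,1+\varepsilon)$. There are a matrix $A$ and a nonempty open set of initial points from which the iterates converge to an interior eigenvector.*

*(ii) Let $\theta>0$. There are $c,C>0$ and, for infinitely many $n$, diagonal pencils of order $n$ with $\mathrm{cond}(B)\le2+\varepsilon$ on which a Gaussian start converges to an interior eigenvector with probability at least $1-Ce^{-cn}$.*

*(iii) Let $\theta=0$ and $\kappa\le1/100$. For some $n$, there is a nonempty open set of pencils of order $n$ on each of which a Gaussian start converges to an interior eigenvector with probability greater than $1-\varepsilon$.*

The failing runs constructed below never reach the trust-region boundary. They are therefore unchanged if the radius is enlarged so that (4) holds. By Lemma 2.2, almost all of them have $v_1^TBx_k\ne0$ for every $k$.

### 4.1 Coordinates

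We start from pencils of the form
$$A=\omega\oplus\hat A,\qquad B=\omega\oplus\hat B,\qquad H:=\hat A-\hat B,$$
with a scalar $\omega\ge1$. The vector $(1,0)$ is an eigenvector with eigenvalue 1, and it will be the limit. Write $y=\pm(1,w)/\ell$, where $\ell^2=\omega+w^T\hat Bw$, and put $d=\hat Bw$. Tangent vectors have the form $s=\pm(-d^Tz/\omega,\,z)/\ell$.

Substitution in $m_y$ shows that the inner iteration is CG for
$$(\hat A+dd^T/\omega)\,z=-Hw\qquad\text{with preconditioner } I+dd^T/\omega^2 .\tag{6}$$
The norm $\|r_j\|$ is $\ell^{-1}$ times the preconditioned residual norm, and the next coordinate is
$$w_+=(w+z)/(1-d^Tz/\omega).\tag{7}$$

Put $w=\varrho u$ with $\|u\|=1$, and $\nu=\varrho^2/\omega$. Consider $j$ inner steps, with $r_0,\dots,r_{j-1}$ nonzero. By (6)–(7), $w_+/\varrho$ and $\|r_j\|/\|r_0\|$ depend continuously on $(u,\nu,1/\omega)$ for small $\nu\geq0$. The vectors $w_+/\varrho$ and the residuals of (6) divided by $\varrho$ are smooth in these variables. At $\nu=0$ the iteration is ordinary CG for $\hat Az=-Hw$, and $w_+=w+z$. Finally, $\|r_0\|\le\|H\|\sqrt\nu$, so by (3) the boundary is not reached when $\nu$ is small.

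### 4.2 Proof of (i)

In this example the test (1) switches between one and two CG steps, and the switching holds the unstable component in place. This is the sliding-mode principle of control theory [Utk77].

Put $b=1+\varepsilon$, $\eta=(1-1/b)/20$ and $\varphi=1/(2-10\eta)\in(\frac12,\frac23)$. For a small $h>0$, take $\omega=1$, $\hat B=\mathrm{diag}(1,1,b)$, and $\hat A=\hat B+H$ with
$$H=\frac h{1+\theta}\oplus hH_0,\qquad H_0=\begin{pmatrix}\varphi&1\\1&-1\end{pmatrix}.$$
Then $A\succ0$. Since $H_0$ is indefinite and nonsingular, $\lambda_1<\lambda_2=1<\lambda_3$. Write $\hat A=a\oplus A_0$, with $a=1+h/(1+\theta)$.

Split $w=(\zeta,\delta)$, with $\zeta>0$ and $\delta\in\mathbb R^2$, and split $Hw=(g,\gamma)$ accordingly. Define
$$\tau=g^{1+\theta},\qquad p=(p_1,p_2)=\varepsilon\gamma/\tau,\qquad S=p_1+p_2,\qquad S_*=1+1/\varphi=3-10\eta,$$
$$Q=\{p:\ |p_2-1|\le\eta,\ |S-S_*|\le4\eta\}.$$
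We show that $p$ stays in $Q$ when $h$, and then $\zeta$, are small. Below, the constants in $O(\cdot)$ depend only on $\varepsilon$. The symbol $o(\cdot)$ refers to $\zeta\to0$ with $h$ fixed, uniformly for $p\in Q$.

*The inner iteration.* We have $\tau=o(\zeta)$, and $\delta/\tau$ is bounded for fixed $h$. Hence $dd^T=\mathrm{diag}(\zeta^2,0,0)+o(\tau)$. Symmetrizing (6) gives ordinary CG with matrix $(\tilde a\oplus A_0)+o(\tau)$ and initial residual $(\tilde g,\gamma+o(\tau))$, where $\tilde a\to a$ and $\tilde g/g\to1$. This change of variables alters the $\delta$-part of the steps by $o(\tau)$.

The first step length is $1/\tilde a+o(\tau/\zeta)$. In these coordinates, therefore,
$$r_1=\big(0,(I-A_0/a)\gamma\big)+o(\tau)=\tau\big((0,0,-p_2)+O(h)+o(1)\big).$$
Since $\|r_1\|^2/\|r_0\|=o(\tau)$, the second search direction is $-r_1+o(\tau)$. The second step length is then $1/b+O(h)+o(1)$. The right-hand side of (1) is $\mathrm{tol}=\tau(1+o(1))$, so
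$$\|r_1\|/\mathrm{tol}=p_2+O(h)+o(1),\qquad \|r_2\|/\mathrm{tol}=O(h)+o(1).\tag{8}$$
Thus CG stops after one or two steps. Set $\mu=1$ in the first case and $\mu=1/b=1-20\eta$ in the second. In both cases,
$$\delta_+=\delta-\mathrm{diag}(1,\mu)\gamma+\tau\,(O(h)+o(1)),\qquad \zeta_+=\zeta\,(1/a+o(1)).$$

*The outer iteration.* We have $\gamma=hH_0\delta$ and $\tau/\tau_+=1+h+O(h^2)+o(1)$. Hence
$$p_+=p+h\big(I-H_0\,\mathrm{diag}(1,\mu)\big)p+O(h^2)+o(1).$$
Up to errors $O(h^2)+o(1)$, this reads
$$S_+-S_*=(1-h\varphi)(S-S_*)+h(1+\varphi)(p_2-1),\tag{9}$$
$$p_{2,+}=p_2+h\big((2+\mu)p_2-S\big).\tag{10}$$
Choose $h<1/36$, and then $\bar\zeta$, so small that for $\zeta\le\bar\zeta$ the errors in (8) are below $\eta/2$, those in (9)–(10) are below $h\eta/2$, and $0<\zeta_+/\zeta\le(1+1/a)/2$.

By (9),
$$|S_+-S_*|\le4\eta-h\eta(3\varphi-1)+h\eta/2\le4\eta .$$
On $Q$, the quantity $(2+\mu)p_2-S$ is within $7\eta$ of $2+\mu-S_*$. The latter equals $10\eta$ after one CG step and $-10\eta$ after two. So one step raises $p_2$ and two steps lower it, in both cases by less than $18h\eta<\eta/2$. By (8), one step is taken if $p_2\le1-\eta/2$, and two are taken if $p_2\ge1+\eta/2$. Hence $|p_{2,+}-1|\le\eta$.

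The set $\{0<\zeta\le\bar\zeta,\ p\in Q\}$ is therefore invariant, and $w\to0$ on it. It has nonempty interior because $H_0$ is invertible. $\square$

### 4.3 Proof of (ii)

The remaining examples use the fact that a CG residual polynomial can exceed 1 at an eigenvalue that CG has not detected. This makes an invariant hyperplane transversally attracting, in the sense of [ABS96].

Let $\hat A=a\oplus A'$ and $\hat B=b\oplus B'$, and let $\xi$ be the first coordinate of $u$. At $\nu=0$, $j$ inner steps multiply the first coordinate of $w$ by
$$1-(1-\pi_j(a))(1-b/a).\tag{11}$$
Given a polynomial $\pi$ with $\pi(a)>1$, we choose
$$b=\frac{a\,\pi(a)}{\pi(a)-1}.\tag{12}$$
Then (11) vanishes when $\pi_j=\pi$, although the corresponding eigenvalue $a/b$ is less than 1.

*A small pencil.* Choose $\eta>0$ with $2(1+\eta)^4\le2+\varepsilon$. Let $A'=\mathrm{diag}(a_1,\dots,a_m)$ have distinct entries in $[1,1+\eta]$, with $m$ even. Put
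$$\omega=1,\qquad \mu=\frac1{1+\eta},\qquad B'=\mu A',\qquad a=2(1+\eta)^2,\qquad \pi(t)=\prod_{i=1}^m(1-t/a_i).$$
Then $\pi(a)\ge(1+2\eta)^m$. Take $m$ so large that (12) gives $b\le a(1+\eta)$. Then $\mathrm{cond}(B)\le2(1+\eta)^4$, and the distinct eigenvalues of the pencil are $a/b<1<1+\eta$.

Let $u^0=(0,1,\dots,1)/\sqrt m$. At $(u,\nu)=(u^0,0)$, CG needs exactly $m$ steps. Let $F(u,\nu)=w_+/\varrho$ be the result of $m$ steps, with first coordinate $F_1$, and put $e=|\xi|+\nu$. Near $(u^0,0)$, for suitable positive constants,
$$\|r_j\|\ge c_1\|r_0\|\quad(j<m),\qquad \|r_m\|\le C_1|\xi|\,\|r_0\|,\tag{13}$$
$$\|F-\mu u\|\le C_1e,\qquad |F_1|\le C_1e\,|\xi|.\tag{14}$$
Indeed, if $\xi=0$, then (6) reduces to an $m$-dimensional system, so $r_m=0$ and $F_1=0$. If also $\nu=0$, then $F=\hat A^{-1}\hat Bu=\mu u$ and $\pi_m=\pi$, so the smooth function $F_1/\xi$ vanishes by (11)–(12). The estimates follow by smoothness.

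The norm $\|r_0\|$ is comparable to $\varrho$. By (13), there is $c_2>0$ such that (1) is first met at $j=m$ whenever $\varrho$ is small and $|\xi|<c_2\varrho^\theta$. For small $e$, (14) then gives
$$\frac\mu2\le\frac{\varrho_+}{\varrho}\le\frac{1+\mu}2,\qquad |\xi_+|\le\Big(\frac\mu2\Big)^{1+\theta}|\xi|,\qquad \|u_+-u\|\le C_2e .$$
So the inequality $|\xi|<c_2\varrho^\theta$ is preserved, $e$ decreases geometrically, and the total displacement of $u$ is at most a constant times the initial $e$. By induction, for small $\bar\varrho$ we have $w\to0$ from every point of the open set
$$\mathcal U=\{\varrho u:\ 0<\varrho<\bar\varrho,\ \|u-u^0\|<\bar\varrho,\ |\xi|<c_2\varrho^\theta\}.$$

*Large pencils.* Fix an integer $M$ with $w^*=(0,1,\dots,1)/\sqrt M\in\mathcal U$. Form a diagonal pencil in which the pair $(a,b)$ occurs once, the pair $(1,1)$ occurs $MN$ times, and each pair $(a_i,\mu a_i)$ occurs $N$ times. Its order is $n=1+(M+m)N$.

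The block components of the initial vector span a subspace invariant under $A$ and $B$. The algorithm stays in this subspace, where it coincides with the algorithm for the small pencil, started at the vector of block norms. By the chi-square tail bounds, the coordinate $w$ of this vector lies in any fixed neighborhood of $w^*$, and so in $\mathcal U$, with probability at least $1-Ce^{-cn}$. $\square$

### 4.4 Proof of (iii)

We again use (11)–(12), now with
$$A'=\begin{pmatrix}1&0\\0&16\end{pmatrix}\otimes I_N,\qquad B'=\begin{pmatrix}1/64&1/8\\1/8&2\end{pmatrix}\otimes I_N,\qquad a=32,$$
and $\pi(t)=(1-t)(1-t/16)$. Then $\pi(a)=31$. The row sums of $A'^{-1}B'$ are at most $9/64$. Hence $\lambda_1=30/31$, $\lambda_2=1$ and $\lambda_3\ge64/9$.

Write $u=(\xi,u',u'')$ and set
$$\mathcal K=\{u:\ \|u\|=1,\ |\xi|\le\eta,\ \tfrac12\|u''\|\le\|u'\|\le2\|u''\|\}.$$

*The case $\nu=0$, $\xi=0$.* Since $A'$ has two distinct eigenvalues, two CG steps are exact. They give
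$$w'_+=\tfrac18\big(w''+\tfrac18w'\big),\qquad w''_+=\tfrac18\big(w''+\tfrac1{16}w'\big).$$
Scale so that $\|w''\|=1$. For $u\in\mathcal K$ we get $8\|w'_+\|\in[\frac34,\frac54]$ and $8\|w''_+\|\in[\frac78,\frac98]$. So the new ratio $\|w'_+\|/\|w''_+\|$ lies in $[\frac23,\frac{10}7]$, and $0<\|w_+\|<\|w\|/4$.

The two blocks of $Hw=\hat A(w-w_+)$ have norms in $[\frac{11}{32},\frac{69}{32}]$ and $[\frac{55}4,\frac{73}4]$. Their ratio $\chi$ lies in $[\frac1{54},\frac16]$. One CG step therefore leaves
$$\frac{\|r_1\|}{\|r_0\|}=\frac{15\chi}{16+\chi^2}>\frac1{100}\geq\kappa .$$
Thus the second step is taken, and $\pi_2=\pi$.

*The case $\nu=0$, $|\xi|\le\eta$.* The multiplier (11) tends to zero with $\eta$, uniformly on $\mathcal K$. For small $\eta$, continuity and compactness give, on all of $\mathcal K$,
$$\frac{\|r_2\|}{\|r_0\|}<\kappa<\frac{\|r_1\|}{\|r_0\|},\qquad 0<\frac{\|w_+\|}{\varrho}<\frac12,\qquad \frac{w_+}{\|w_+\|}\in\operatorname{int}\mathcal K.\tag{15}$$
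The computation takes place in $\mathbb R\oplus(\mathbb R^2\otimes\mathrm{span}\{u',u''\})$. It thus reduces to the case $N=2$, and $\eta$ can be chosen independently of $N$.

*Choice of $N$ and $\omega$.* For a Gaussian start, $w=\gamma/\gamma_0$ with $(\gamma_0,\gamma)$ standard normal. This distribution does not depend on $\omega$. As $N\to\infty$, we have $\xi\to0$ and $\|u'\|/\|u''\|\to1$ in probability. We can therefore fix $N$, a number $R$, and a compact set $\mathcal C$ of vectors $(\gamma_0,\gamma)$, of probability greater than $1-\varepsilon$, on which $u\in\operatorname{int}\mathcal K$ and $0<\varrho<R$.

For $\varrho\le R$ we have $\nu\le R^2/\omega$. Fix $\omega$ so large that (15) and $\|r_0\|<a_{\min}\Delta_0$ hold on the compact set $[0,R]\times\mathcal K$ of pairs $(\varrho,u)$.

*Perturbation.* Every nearby pencil has a simple interior eigenpair $(\lambda,v)$ near $(1,(1,0))$. Use the coordinates $y\propto v+Ew$, where $E$ maps $\mathbb R^{n-1}$ isomorphically onto $(Bv)^\perp$. Choose $v$ and $E$ continuously in the pencil, reducing to the coordinates above for the unperturbed one. Then
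$$r_0/\varrho=P_y(A-\lambda B)Eu\,/\,\|v+\varrho Eu\|_B$$
is jointly continuous in $(\varrho,u,A,B)$, including at $\varrho=0$. So are $r_1/\varrho$, $r_2/\varrho$, $s_2/\varrho$ and $w_+/\varrho$.

All the strict conditions therefore persist on $[0,R]\times\mathcal K$ for every pencil in a neighborhood, and $\mathcal C$ still maps into this region. By (15), the region is invariant and $\varrho$ is at least halved at each step. The iterates converge to a multiple of $v$. $\square$

Part (iii) also shows that Theorem 3.1-(iii) gives no protection over a finite run. Multiplying $A-\sigma B$ by a large constant leaves the CG iterates unchanged and makes $\kappa$ the active term in (1). So for $\theta>0$ and $\kappa\le1/100$, a rescaled cyclic pencil from the open set follows the failing run for any prescribed number of outer steps, with probability greater than $1-\varepsilon$.

## 5 Links with other methods

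### 5.1 Jacobi-Davidson

Put $\tilde A=B^{-1/2}AB^{-1/2}$ and $K=B^{-1}$. The substitution $\tilde y=B^{1/2}y$ turns Algorithm 1 into its preconditioned version for the standard problem $(\tilde A,I)$, with preconditioner $K$ and with (1) measured in the preconditioned norm. When the trust region is inactive, this is simplified Jacobi-Davidson with the fixed target $\sigma$ and the stopping rule (1).

By Theorem 4.1-(i), the preconditioner $K=\mathrm{diag}(1,1,1,(1+\varepsilon)^{-1})$ is already enough to create an open basin at an interior eigenvector. By Theorem 3.1-(i), $K=I$ never does so. These conclusions do not cover subspace acceleration, or the shift and stopping strategies of [Not02].

### 5.2 Tracemin and inexact inverse iteration

Without the trust region, Algorithm 1 is the basic single-vector Tracemin method [SW82, ST00] with the stopping rule (1). All three counterexamples apply to it. Truncation thus preserves the descent property of Tracemin, but not its almost-everywhere convergence to $v_1$.

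This does not conflict with the rate estimates for inexact inverse iteration [SP99, GY00], which apply once the inner error is small compared with the wanted component. In Theorem 4.1-(ii), the inner error is negligible compared with the outer residual, yet it cancels the $v_1$-component to first order.

### 5.3 Saddle avoidance

The stable-manifold arguments of [LPP+19, MB25] need an iteration map that is eventually fixed and differentiable at the saddle. Truncated CG fails this requirement in two ways. Its number of steps depends on the iterate, which Section 4.2 exploits. Its polynomial depends on the direction of the error, which Sections 4.3 and 4.4 exploit.

The example in [MB25, Rem. 6] is of a different kind: for one exceptional step size, gradient descent maps an open set onto a saddle in a single step. Here the approach is asymptotic, and in Theorem 4.1-(iii) it survives all small perturbations of the pencil.

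## 6 Conclusion and future work

With a fixed shift below $\lambda_1$, the interior eigenvectors are unstable for the truncated-CG method, but they can still attract nearly all random starts. This cannot happen for $B=I$. For commuting pencils and an inactive trust region, it becomes possible exactly when $\mathrm{cond}(B)$ is allowed to exceed 2. For general pencils, open basins occur with $B$ arbitrarily close to $I$. With an inactive trust region, a vanishing inner tolerance confines the phenomenon to a null set of pencils, whereas a small constant tolerance does not.

Both constructions rely on a model Hessian that differs from the true Hessian at the limit point, so they say nothing about the Newton model. Whether block versions or subspace acceleration admit similar basins is also left open.
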